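# A sharp Trotter-number threshold for the static approximation in order-parameter flows of the quantum Monte Carlo method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Inoue's deterministic flow of slice magnetizations for the infinite-range transverse-field Ising ferromagnet, keeping the Trotter number $M$ finite. We ask how many slices are needed for the flow to become static, that is, independent of the slice. For fixed coupling $J$, fixed transverse field $0<\Gamma<J$ and large inverse temperature $\beta$, the answer to leading order is
$$M_c=(J^2-\Gamma^2)\beta^2/\pi^2 .$$
We prove the following for each $\delta\in(0,1)$ and all large $\beta$. If $M\ge(1+\delta)M_c$, almost every trajectory converges to a static state. If $M\le(1-\delta)M_c$ and the Trotter step $\beta/M$ is below a fixed constant, the flow has non-static traps. These traps also hold Monte Carlo chains that update one site at a time, for a time exponential in the number of spins. A vanishing Trotter step therefore does not justify the static approximation. The proof determines the exact exponent of the separatrix splitting for a kicked top in imaginary time.

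## 1. Introduction

The quantum Monte Carlo method replaces a quantum spin system by $M$ coupled classical copies, the Trotter slices [1]. One usually chooses $M$ so that the step $\beta/M$ is small, since the step controls the error in equilibrium quantities. When the method is used for annealing or inference, however, its relaxation matters as much as its equilibrium.

For infinite-range models, Inoue [2] described this relaxation by deterministic equations for the slice magnetizations $m_1,\dots,m_M$. He reduced them to a single equation by the *static approximation* $m_k=m$, and used that equation down to zero temperature. For the pure ferromagnet he supported the approximation by the cyclic symmetry of the equations and by a simulation at $\beta=2$, $M=400$. Symmetry makes the static profiles invariant, but it need not make them attract the others. This suggests a question: *how many slices does the static approximation need at low temperature?*

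Earlier work treats other aspects of the approximation. Its exactness in equilibrium concerns global minima of the free energy [3, 4]. Coolen and Nikoletopoulos [5] refined the dynamical theory and looked for bifurcations from the static state as $M\to\infty$ at fixed $\beta$. Jiang et al. [6] found the non-static solutions at $M=\infty$ and used them as transition states. Hastings [7] constructed other models in which topology obstructs the simulation.

The closest rigorous results concern chains of bistable units. For a ring near a continuum limit of fixed length, Berglund, Fernandez and Gentz [8] proved that the only local minima are constant. They observed that a two-kink saddle must turn into a minimum as the coupling decreases, but did not locate this change. Pinning of kinks is proved at weak coupling [9, 10], and near the continuum it has been described by formal exponential asymptotics [11]. To our knowledge, the corresponding threshold in the Trotter direction has not been considered.

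In this paper we determine it to leading order. The following heuristic explains its value. Put $\omega=\sqrt{J^2-\Gamma^2}$. A kink in imaginary time has a profile proportional to $\tanh\omega\tau$, with a pole at $\tau=i\pi/2\omega$. The slices should therefore pin it with a force of order $e^{-\pi^2M/\omega\beta}$. A kink and an antikink on opposite sides of the circle attract with a force of order $e^{-\omega\beta}$. The two forces balance at $M=\omega^2\beta^2/\pi^2$. The main work is to show that the pinning force is really this large, and that no other kind of stable state exists above the threshold.

Section 2 formulates the problem and states the results. Section 3 shows that short domains are unstable, and Section 4 constructs traps from long domains. Section 5 applies the result to Monte Carlo simulations, and Section 6 gives some remarks. Two complex-analytic lemmas are proved in the appendices.

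## 2. The model system and formulation

### 2.1. The flow for finitely many slices

We consider
$$H=-\frac{J}{2N}\Big(\sum_{i=1}^N\sigma_i^z\Big)^2-\Gamma\sum_{i=1}^N\sigma_i^x ,$$
normalized to give the mean field $Jm$ of [2]. From now on $J=1$ and $0<\Gamma<1$. Put $\varepsilon=\beta/M$, $\gamma=\varepsilon\Gamma$ and $B=\frac12\log\coth\gamma$. The Trotter system has the Gibbs measure
$$\pi_N(\sigma)\propto\exp\Big[\frac{\varepsilon N}{2}\sum_km_k^2+B\sum_{i,k}\sigma_i(k)\sigma_i(k+1)\Big],\qquad m_k=\frac1N\sum_i\sigma_i(k),$$
with $k$ taken modulo $M$. The slice-resolved flow of [2, Section 2.4], with $M$ kept finite, is
$$\frac{dm_k}{dt}=-m_k+\frac{\mathrm{tr}_{\{\sigma\}}\,\sigma(k)\exp\big[\varepsilon\sum_lm_l\sigma(l)+B\sum_l\sigma(l)\sigma(l+1)\big]}{\mathrm{tr}_{\{\sigma\}}\exp\big[\varepsilon\sum_lm_l\sigma(l)+B\sum_l\sigma(l)\sigma(l+1)\big]} .\tag{1}$$
It is the gradient flow $dm/dt=-\varepsilon^{-1}\nabla F$ of
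$$F(m)=\frac\varepsilon2|m|^2-\log Z(\varepsilon m),\qquad Z(h)=\mathrm{tr}\prod_ke^{h_k\sigma^z}e^{\gamma\sigma^x}.$$

We call a steady state *stable* if the Hessian of $F$ there is positive semidefinite. Otherwise it is linearly unstable. A *domain* is a maximal run of slices on which $m_k$ has one strict sign. A *trap* is a box $\prod_k[\underline m_k,\overline m_k]$ on all of whose faces (1) points strictly inward. The minimum of $F$ over a trap is attained only in its interior, so every trap contains a local minimum of $F$.

### 2.2. On the validity of the static approximation

We use the notation
$$\omega=\sqrt{1-\Gamma^2},\quad \mu=\varepsilon\omega,\quad A=\frac{\pi}{2\mu},\quad n_c=\frac{\pi A}{\mu}=\frac{\pi^2}{2\varepsilon^2\omega^2},\quad M_c=\frac{\omega^2\beta^2}{\pi^2}.$$
Constants $c,C>0$ never depend on $\varepsilon$ or $M$, except where stated. The first theorem identifies $n_c$ as the shortest stable domain length.

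**Theorem 1.** *Fix $\Gamma,\delta\in(0,1)$. There are $\beta_0,\varepsilon_0,C>0$ with the following properties.*

*(a) Let $\beta\ge\beta_0$ and $M\ge\beta(\log\beta)^2$. Every stable non-static steady state of (1) takes both signs, and each of its domains has at least $(1-\delta)n_c$ slices.*

*(b) Let $\varepsilon\le\varepsilon_0$. Mark a positive even number of slices, cutting the ring into arcs of length at least $(1+\delta)n_c$, and give the arcs alternating signs. Let $s_k$ be the sign at slice $k$ (either choice at a mark), and $d_k$ the distance to the nearest mark. Then (1) has a trap all of whose points satisfy*
$$|m_k-s_k\,\omega\tanh(\mu d_k)|\le C\varepsilon\quad\text{for all }k .$$

**Theorem 2.** *Fix $\Gamma,\delta\in(0,1)$. There are $\beta_0,\varepsilon_0>0$ such that the following hold for $\beta\ge\beta_0$.*

*(a) If $M\ge(1+\delta)M_c$, every non-static steady state is linearly unstable, and Lebesgue-almost every trajectory of (1) converges to a static steady state.*

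*(b) If $\beta/\varepsilon_0\le M\le(1-\delta)M_c$, then $F$ has a non-static local minimum, and a nonempty open set of initial conditions satisfies $\max_km_k(t)-\min_km_k(t)\ge\omega$ for all $t\ge0$.*

*Proof of Theorem 2 from Theorem 1.* Note that $M/(2n_c)=M_c/M$. In case (b), two nearly opposite marks satisfy Theorem 1(b) with $\delta/2$. In case (a), $M<2(1-\delta/3)n_c$, so there is no room for two stable domains.

Since $F$ is analytic and coercive, every trajectory converges to a steady state by Łojasiewicz's theorem [12]. By the centre-stable manifold theorem [13], each linearly unstable steady state has a neighbourhood in which the points that never leave form a null set. Countably many such neighbourhoods cover all unstable steady states. The preimages of these null sets at integer times are again null, which proves (a). ∎

### 2.3. From steady states to orbits of a map

The matrix product defining $Z(h)$ has positive entries and determinant one. Write its eigenvalues as $e^{\pm\theta(h)}$ with $\theta>0$, so that $Z=2\cosh\theta$. Jensen's inequality gives $Z(h)\ge Z(0)$, hence $\theta\ge\beta\Gamma$. The flow reads
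$$\frac{dm}{dt}=-m+\ell z,\qquad z=\nabla\theta(\varepsilon m),\qquad \ell=\tanh\theta(\varepsilon m).\tag{2}$$
The continuum counterpart of $\ell$ appears in [6]. Define
$$\Phi(z,z')=\frac12\operatorname{arsinh}\frac{z\cosh2\gamma-z'}{\sqrt{1-z^2}\,\sinh2\gamma},\qquad G_k(z)=\Phi(z_k,z_{k-1})+\Phi(z_k,z_{k+1}).$$
The function
$$b(z,z')=-\partial_{z'}\Phi(z,z')=\tfrac12\big(\sinh^22\gamma+z^2+z'^2-2zz'\cosh2\gamma\big)^{-1/2}$$
is positive and symmetric. The next lemma is a periodic form of Percus's inversion formula [14].

**Lemma 1.** *The map $\nabla\theta:\mathbb R^M\to(-1,1)^M$ is a diffeomorphism with inverse $G$, and $\nabla^2\theta$ is positive definite.*

*Proof.* Take the matrix product once around the ring, beginning and ending with $e^{h_k\sigma^z/2}$. Its spectral projection $\Pi_k$ for $e^\theta$ has positive entries. Hence
$$S_k=2\Pi_k-1=\begin{pmatrix}z_k&X_k\\Y_k&-z_k\end{pmatrix}$$
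defines a point of $\Sigma=\{z^2+XY=1,\ X,Y>0\}$. First-order perturbation theory gives $z_k=\partial\theta/\partial h_k$.

We pass from $S_k$ to $S_{k+1}$ by conjugating with $e^{h_k\sigma^z/2}$, $e^{\gamma\sigma^x}$ and $e^{h_{k+1}\sigma^z/2}$ in turn. The two kinds of conjugation send $(z,X,Y)$ to
$$(z,\ e^hX,\ e^{-h}Y)\tag{3}$$
and to
$$\begin{aligned}\big(&z\cosh2\gamma+\tfrac12(Y-X)\sinh2\gamma,\\ &X\cosh^2\gamma-Y\sinh^2\gamma-z\sinh2\gamma,\\ &Y\cosh^2\gamma-X\sinh^2\gamma+z\sinh2\gamma\big).\end{aligned}\tag{4}$$
Write $X_k=\sqrt{1-z_k^2}\,e^{2\psi_k}$. The first components of (4) and of its inverse give
$$\Phi(z_k,z_{k\pm1})=h_k/2\pm\psi_k,\tag{5}$$
so $h=G(z)$.

Conversely, given $z$, define $h$ and $\psi$ by (5). Since (4) preserves $X+Y$ and $z^2+XY$, the resulting $S_k$ are related by the same conjugations. Thus $(1+S_k)/2$ is a rank-one projection with positive entries that commutes with the product around the ring. It must be $\Pi_k$, so $\nabla\theta(G(z))=z$.

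Finally, $\theta$ is convex, because it is the limit of $n^{-1}\log Z$ for the field repeated $n$ times. Its Hessian is invertible, hence positive definite. ∎

By (2), every steady state has the form $m=\ell z$ with $G(z)=\varepsilon\ell z$. Moreover $\nabla^2\log Z=\ell\nabla^2\theta+(1-\ell^2)zz^{\mathsf T}$. Stability therefore implies $\varepsilon\ell\nabla^2\theta\le1$, that is,
$$DG(z)-\varepsilon\ell\ge0.\tag{6}$$

Let $T$ be the composition of (3), (4) and (3), with $h=\varepsilon z$ evaluated at the current point each time. Solutions of $G(z)=\varepsilon z$ are the $z$-components of orbits of $T$ on $\Sigma$. This map is an imaginary-time version of the kicked top, whose relation to real-time Trotter errors is studied in [15]. It is entire on $\mathbb C^3$. Locally uniformly, $T=\varphi_\varepsilon+O(\varepsilon^2)$, where $\varphi_\tau$ is the flow of the vector field $\mathbf f$ given by
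$$\dot z=\Gamma(Y-X),\qquad \dot X=2z(X-\Gamma),\qquad \dot Y=-2z(Y-\Gamma).\tag{7}$$
On $\Sigma$ this field has a centre $(0,1,1)$ and two saddles $(\pm\omega,\Gamma,\Gamma)$ with eigenvalues $2\omega$ and $-2\omega$. It conserves $(X-\Gamma)(Y-\Gamma)$. The separatrices bound the compact set $\mathcal E=\Sigma\cap\{X,Y\ge\Gamma\}$.

## 3. Short domains: instability

In a continuum, the derivative of a non-constant steady state is a zero mode that changes sign, and this classically implies instability. The following lemma, proved in Appendix A, replaces that derivative.

**Lemma 2.** *Fix $\delta_1\in(0,1)$ and put $\eta=e^{-2\pi(1-\delta_1)A}$. On a fixed neighbourhood of $\mathcal E$ in $\Sigma$ there is, for small $\varepsilon$, a tangent vector field $\Xi$ such that $\Xi=\mathbf f+O(\varepsilon)$ in $C^1$ and*
$$DT(p)\,\Xi(p)=\Xi(Tp)+O(\eta).$$
*The estimates are locally uniform in $\Gamma$.*

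We now prove Theorem 1(a). Let $m=\ell z$ be a stable non-static steady state. Replacing $(\varepsilon,\Gamma)$ by $(\varepsilon\ell,\Gamma/\ell)$ leaves $G$ unchanged and increases $n_c$. Since $\ell\ge\tanh\beta\Gamma\to1$ and our estimates are locally uniform in $\Gamma$, we may assume by (6) that
$$G(z)=\varepsilon z,\qquad L:=DG(z)-\varepsilon\ge0 .$$
As $\beta\to\infty$, the hypotheses give $\varepsilon\log M\to0$ and $\varepsilon M\to\infty$. Let $p_k\in\Sigma$ be the corresponding periodic orbit of $T$.

### 3.1. Location of the orbit

For $\varepsilon\le1$ the function $\sqrt{1-z^2}\,\sinh(\varepsilon z)/z$ decreases on $(0,1)$. Hence $2\Phi(z,z)-\varepsilon z$ changes sign there exactly once, from negative to positive, at a point $z_*=\omega+O(\varepsilon^2)$. The constant sequences $\pm z_*$ give fixed points $p_\pm$ of $T$ near the saddles.

Since $\Phi$ decreases in its second argument, the equation at a maximum or minimum of $z$ gives $|z_k|\le z_*$ for all $k$. It also shows that a positive minimum is at least $z_*$. Thus a solution of one strict sign is static.

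The orbit stays in a fixed compact subset of $\Sigma$. Indeed, the ratio $w$ of the components of a Perron eigenvector evolves by
$$w\mapsto e^{-2h_k}\frac{w+\tanh\gamma}{1+w\tanh\gamma},\qquad|h_k|\le\varepsilon .$$
Its minimum satisfies $(e^{2\varepsilon}-1)w+e^{2\varepsilon}w^2\tanh\gamma\ge\tanh\gamma$, so $w\ge c$. The same holds for $1/w$ and for the left eigenvector. The entries of $\Pi_k$ are therefore bounded below.

Consequently, as $\varepsilon\to0$, any limit of points $p_k$ lies on a complete bounded orbit of (7) with $|z|\le\omega$. On that orbit $(X-\Gamma)(Y-\Gamma)\ge0$, since otherwise $|\dot z|$ would be bounded away from zero. Also $XY\ge\Gamma^2$, so the point lies in $\mathcal E$. Lemma 2 thus applies along the whole orbit. Moreover, the off-diagonal entries $-b(z_k,z_{k+1})$ of $L$ have size comparable to $1/\varepsilon$, and $\|L\|\le C/\varepsilon$.

The orbit also avoids a fixed neighbourhood of the centre. There the linearization of (7) is $\ddot z=-4\Gamma(1-\Gamma)z$. If some $p_k$ were close enough, we could transport a tangent vector for $O(1/\varepsilon)\ll M$ steps and obtain a local solution of $L\xi=0$ with a positive run between two nonpositive values. Its restriction $\chi$ to that run would satisfy $\langle\chi,L\chi\rangle\le0$ and $L\chi\ne0$. This contradicts $L\ge0$.

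It follows that $|Y_k-X_k|\ge c$ whenever $z_k=O(\varepsilon)$. Hence $z$ is strictly monotone near every zero or sign change, and a non-static $z$ takes both signs.

### 3.2. Length of a domain

Let $\xi_k$ be the $z$-component of $\Xi(p_k)$. Exactly transported tangent vectors solve the linearized equation, so Lemma 2 gives $(L\xi)_k=O(\eta/\varepsilon)$. The off-diagonal entries of $L$ are nonpositive, and therefore
$$\langle|\xi|,L|\xi|\rangle\le\langle\xi,L\xi\rangle\le CM\eta/\varepsilon .$$
Since $L\ge0$, we have $\|Lv\|^2\le\|L\|\langle v,Lv\rangle$ for every $v$. The parts $\xi^\pm=(|\xi|\pm\xi)/2$ thus satisfy
$$\max_k|(L\xi^\pm)_k|\le C\sqrt{M\eta}/\varepsilon.\tag{8}$$

Consider a positive domain; negative ones follow by symmetry. By Section 3.1, $\xi>0$ at its first slice and $\xi<0$ at its last. Choose $j$ in the domain with $\xi_j>0\ge\xi_{j+1}$. Applying (8) to $\xi^+$ at $j+1$ and to $\xi^-$ at $j$ gives
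$$|\xi_j|+|\xi_{j+1}|\le C\sqrt{M\eta}.$$
In the coordinates $(z,X)$ on $\Sigma$, the derivative of the $z$-component of $T$ with respect to $X$ has size comparable to $\varepsilon$. Lemma 2 then yields $|\Xi(p_j)|\le C\sqrt{M\eta}/\varepsilon$, which tends to zero.

Since $z_j>0$ and $p_j$ avoids the centre, $p_j$ is close to $p_+$. At $p_+$, Lemma 2 gives $(DT-1)\Xi=O(\eta)$, so $\Xi(p_+)=O(\eta/\varepsilon)$. The saddle is nondegenerate, and we conclude that
$$|p_j-p_+|\le C\sqrt{M\eta}/\varepsilon .$$

In a suitable norm on a small fixed ball about $p_+$, both $T$ and $T^{-1}$ have Lipschitz constant at most $e^{2\mu(1+\delta_1)}$. The orbit therefore stays in this ball, where $z>0$, for at least
$$\frac{\pi(1-\delta_1)A-\frac12\log M-C\log(1/\varepsilon)}{2\mu(1+\delta_1)}=\Big(\frac{1-\delta_1}{1+\delta_1}-o(1)\Big)\frac{n_c}{2}$$
steps on each side of $j$. Taking $\delta_1$ small proves Theorem 1(a). ∎

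## 4. Long domains: pinned kinks

The construction rests on a lower bound for the separatrix splitting, proved in Appendix B. Put $I=[-\omega/3,(1+\omega)/2]$.

**Lemma 3.** *For small $\varepsilon$ there is a function $X^+=\Gamma+O(\varepsilon^2)$ in $C^3(I)$ whose graph $X=X^+(z)$ in $\Sigma$ is mapped into itself by $T$. For every $a>2\pi$ and all sufficiently small $\varepsilon$, there is $z_0\in(0,C\varepsilon]$ with*
$$\log\frac{X^+(z_0)}{X^+(-z_0)}\ge10\,e^{-aA}.$$

To prove Theorem 1(b), choose $\delta_1>0$ and $a\in(2\pi,3\pi)$ with $a<2\pi(1-\delta_1)(1+\delta)$. Set $\lambda=e^{-aA}$ and $\kappa=2\mu(1-\delta_1)$. Every arc length $n$ then satisfies
$$e^{-\kappa n}\le\lambda e^{-c/\varepsilon}.\tag{9}$$
We construct ordered strict sub- and supersolutions for $E_k(z)=G_k(z)-\varepsilon z_k$. This residual depends on three consecutive values and is odd under $z\mapsto-z$. On the range used below, its first and second derivatives are $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$.

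### 4.1. Half of a kink

On the graph of $X^+$, the map $T$ acts by an increasing map $f:I\to I$ with $f(z)=z+\varepsilon(\omega^2-z^2)+O(\varepsilon^2)$ in $C^3$. By (5),
$$\Phi(z,f(z))=\frac{\varepsilon z}{2}+\frac12\log\frac{X^+(z)}{\sqrt{1-z^2}}.\tag{10}$$
For $|\nu|\le\lambda$, define $f_\nu$ by
$$\Phi(z,f_\nu(z))=\Phi(z,f(z))-\nu(2-z).\tag{11}$$
The explicit form of $\Phi$ shows that $(f_\nu(z)-z)/\varepsilon$ is bounded in $C^3$ as a function of $(z,\nu)$, and that $\partial_\nu f_\nu\ge c\varepsilon$.

The function $\Phi(z',z)+\Phi(z',f(z'))-\varepsilon z'$ vanishes on the curve $z'=f(z)$. Differentiating along this curve shows that its $z'$-derivative there is $b(z,f(z))/f'(z)$. Also $f_\nu(z)-f(z)=\nu(2-z)/b(z,f(z))+O(\nu^2)$. The residual of the triple $(z,f_\nu(z),f_\nu^2(z))$ is therefore
$$\nu\Big[\frac{2-z}{f'(z)}-2+f(z)\Big]+O(\nu^2\varepsilon^{-2})=\nu\varepsilon\big[\omega^2+4z-3z^2+O(\varepsilon)\big].\tag{12}$$
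The last bracket is at least $\omega^2/2$ for $z\in I$ with $z\ge-C\varepsilon$.

Let $\hat z_\nu=\omega+O(\varepsilon)$ be the fixed point of $f_\nu$, and put $t_\nu(k,z)=\hat z_\nu-f_\nu^k(z)$. For $|z|\le z_0$ and all $k\ge0$,
$$|t_\nu(k,z)|+|\partial_\nu t_\nu(k,z)|\le Ce^{-\kappa k},\qquad f_\nu^k(z)=\omega\tanh\mu k+O(\varepsilon).\tag{13}$$
For the first $O(1/\varepsilon)$ steps this follows from Gronwall's inequality. After that the orbit is in a neighbourhood of $\omega$ where $f_\nu'\le e^{-2\mu(1-\delta_1/2)}$. Differentiating the recursion for $t_\nu$ adds a source $O(\varepsilon t_\nu)$. This costs a factor $1+\varepsilon k$, which the choice of $\kappa$ absorbs.

### 4.2. Gluing the kinks

On an arc with slices $0,\dots,n$, put $y_0^\pm=y_n^\pm=\pm z_0$ and
$$y_k^\pm=\hat z_{\pm\lambda}-t_{\pm\lambda}(k,\pm z_0)-t_{\pm\lambda}(n-k,\pm z_0),\qquad0<k<n .$$
The same formula holds at the endpoints up to $O(e^{-\kappa n})$. Abbreviate it as $\hat z-t-t'$. Taylor's formula and (13) give
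$$E_k(y^\pm)=E_k(\hat z-t)+\big[E_k(\hat z-t')-E_k(\hat z)\big]+O(\varepsilon^{-2}e^{-\kappa n}).$$
For $k\le n/2$ the bracket is $O(\lambda\varepsilon^2)$ by (12). Using (9), (12) and the symmetry $k\mapsto n-k$, we obtain $\pm E_k(y^\pm)\ge c\lambda\varepsilon$ inside the arc. Monotonicity of $f_\nu$ in $z$ and $\nu$, together with (13), also gives
$$y_k^+-y_k^-\ge c\lambda\varepsilon-C\lambda e^{-\kappa n/2}>0 .$$

Let $\overline z$ equal $y^+$ on positive arcs and $-y^-$ on negative arcs. Let $\underline z$ equal $y^-$ on positive arcs and $-y^+$ on negative arcs. Around a mark, the values of $\overline z$ are $(-f_{-\lambda}(-z_0),z_0,f_\lambda(z_0))+O(e^{-\kappa n})$, possibly in reverse order. By (10), (11) and Lemma 3, the residual there is
$$\frac12\log\frac{X^+(z_0)}{X^+(-z_0)}-4\lambda+o(\lambda)\ge\frac\lambda2 .$$
For $\underline z$ the sign is reversed. Hence, at every slice,
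$$\underline z_k<\overline z_k,\qquad c\lambda\varepsilon\le E_k(\overline z)\le C\varepsilon^2,\qquad c\lambda\varepsilon\le-E_k(\underline z)\le C\varepsilon^2.\tag{14}$$

### 4.3. The trap

Put $\overline m=G(\overline z)/\varepsilon$ and $\underline m=G(\underline z)/\varepsilon$. By (14), $\underline m<\underline z<\overline z<\overline m$. By (13), all four sequences are within $C\varepsilon$ of the profile in Theorem 1(b).

At either $\underline m$ or $\overline m$, bound $Z$ from below by the single path $\sigma(k)=s_k$. This path has at most $M/n_c=O(\varepsilon\beta)$ flips, each of weight $\sinh\gamma$. Thus $\theta\ge(1-o(1))\beta\omega$. Since $\beta\omega=\mu M\ge2\pi A$ and $a<3\pi$, we get $1-\ell\le2e^{-2\theta}=o(\lambda)$.

By Lemma 1 and (2), the velocity at $\overline m$ is
$$-E(\overline z)/\varepsilon-(1-\ell)\overline z,$$
which is negative in every component. Likewise, the velocity at $\underline m$ is positive in every component. By the FKG inequality [16], the average in (1) is nondecreasing in each $m_l$. On the face $m_k=\overline m_k$, the $k$-th velocity is therefore at most its value at $\overline m$. The lower faces are treated in the same way, so $\prod_k[\underline m_k,\overline m_k]$ is a trap. ∎

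## 5. An application to Monte Carlo simulations

The derivation of (1) from single-spin updates in [2] involves a closure assumption. The traps affect the simulation whether or not that assumption holds.

**Corollary 3.** *Fix $\Gamma,\beta,M$ and a trap $\mathcal B$ from Theorem 1(b). Consider a Markov chain that preserves $\pi_N$ and changes, in each step, only the spins $\sigma_i(\cdot)$ of one site $i$. Start it from $\pi_N$ conditioned on $m\in\mathcal B$. There is $c>0$, depending on $\Gamma,\beta,M$ and $\mathcal B$, such that for large $N$ the profile stays in $\mathcal B$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

*Proof.* Without the mean-field term, the $N$ paths are independent and take finitely many values. By the theorems of Cramér and Varadhan [17], $m$ satisfies a large deviation principle under $\pi_N$ with rate $\Psi-\min\Psi$, where
$$\Psi(m)=\sup_h\big[h\cdot m-\log Z(h)\big]-\frac\varepsilon2|m|^2 .$$
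Taking $h=\varepsilon m$ shows that $\Psi\ge F$, with equality at steady states.

Let $m^\circ$ minimize $F$ on $\mathcal B$. For some $c>0$ we have $F\ge F(m^\circ)+3c$ on a closed neighbourhood $\mathcal N$ of $\partial\mathcal B$. Hence $\pi_N(\mathcal N)/\pi_N(\mathcal B)\le e^{-2cN}$ for large $N$. One step moves each $m_k$ by at most $2/N$, so an exit requires a visit to $\mathcal N$. At every step the law of the chain is at most $\pi_N/\pi_N(\mathcal B)$. A union bound completes the proof. ∎

The corollary covers single-spin Glauber dynamics for $\pi_N$, as well as cluster and heat-bath updates along one world line.

## 6. Concluding remarks

For the ordered ferromagnet at low temperature, the static approximation describes the long-time limit of almost every trajectory of (1) once $M$ exceeds $(1+\delta)(J^2-\Gamma^2)\beta^2/\pi^2$. This supports the approximation in [2] when $M\to\infty$ is taken first. The constant cannot be lowered. For example, $M=\lfloor\beta^{3/2}\rfloor$ sends the Trotter step to zero and still leaves non-static traps.

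At a fixed small step, the number of disjoint traps grows at least exponentially in $\beta$. To see this, cut the ring into an even number of blocks of about $4n_c$ slices. In each block, mark either the first slice or the one $\lceil n_c\rceil$ places later, and apply Theorem 1(b).

We have determined only the leading term of the threshold. We have not estimated $\beta_0$, $\varepsilon_0$ or the barrier in Corollary 3, so the results give no numerical bound at a prescribed temperature. The corresponding question for the random-field model of image restoration in [2] remains open.

## Appendix A. An approximate translation mode

We prove Lemma 2 by interpolating orbits analytically and then using periodicity in a complex strip. This method is due to the work on splitting of separatrices and on difference equations with small step; see [18, 19].

*Analyticity of the limiting orbits.* On $\mathcal E$ the conserved quantity
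$$2\mathcal H=z^2+\Gamma(X+Y)=1+\Gamma^2-(X-\Gamma)(Y-\Gamma)$$
lies in $[2\Gamma,1+\Gamma^2]$. Hence
$$\dot z^2=(2\mathcal H-z^2)^2-4\Gamma^2(1-z^2)=(z_1^2-z^2)(z_2^2-z^2),$$
with $0\le z_1\le z_2$ and $z_1^2+z_2^2=4(\mathcal H-\Gamma^2)\le2\omega^2$. The non-constant bounded solutions are real translates of $\pm z_1\operatorname{sn}(z_2\tau,z_1/z_2)$. The distance of their poles from the real axis is
$$\int_0^\infty\frac{dy}{\sqrt{(y^2+z_1^2)(y^2+z_2^2)}}\ge\int_0^\infty\frac{dy}{y^2+\omega^2}=\frac{\pi}{2\omega}.$$
The coordinates $X,Y$ are polynomials in $z,\dot z$. Put $\rho=(1-\delta_1)\pi/2\omega$ and $\mathcal R=\{|\mathrm{Re}\,\tau|<1,\ |\mathrm{Im}\,\tau|<\rho\}$. Then $\varphi_\tau(p)$ is holomorphic on a complex neighbourhood of $\overline{\mathcal R}\times\mathcal E$, and $\eta=e^{-2\pi\rho/\varepsilon}$.

*Solving a difference equation.* Let $g$ be bounded and holomorphic on $\mathcal R$. For $r\in(0,\varepsilon)$ put
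$$u_r(\tau)=\frac1{2i\varepsilon}\int_{r-i\rho}^{r+i\rho}g(t)\cot\frac{\pi(t-\tau)}{\varepsilon}\,dt,\qquad r<\mathrm{Re}\,\tau<r+\varepsilon .$$
By the jump formula for Cauchy integrals, the rule $u_r(\tau+\varepsilon)-u_r(\tau)=g(\tau)$ extends $u_r$ holomorphically to $\mathcal R$. The extension satisfies
$$|u_r(\tau)|\le C\|g\|_\infty\big(\varepsilon^{-1}+|\log\operatorname{dist}(\mathrm{Re}\,\tau,r+\varepsilon\mathbb Z)|\big).$$
Average over $r$ and subtract the value at $0$. This gives a linear solution operator $\mathcal I$ of norm $O(1/\varepsilon)$ with $(\mathcal Ig)(0)=0$.

*Interpolation.* We seek $P(\tau,p)=\varphi_\tau(p+e(\tau,p))$ with
$$P(\tau+\varepsilon,p)=TP(\tau,p),\qquad P(0,p)=p .$$
Using local inverses, $\varphi_{\tau+\varepsilon}^{-1}\circ T\circ\varphi_\tau=\mathrm{id}+\varepsilon^2g(\tau,\cdot)$, with $g$ holomorphic and uniformly bounded. It suffices to solve $e=\varepsilon^2\mathcal I[g(\cdot,p+e)]$. On a small ball of bounded holomorphic functions of $(\tau,p)$, this is a contraction with constant $O(\varepsilon)$. Its solution satisfies $e=O(\varepsilon)$. By Cauchy's estimates, $\Xi_0(p)=\partial_\tau P(0,p)$ equals $\mathbf f+O(\varepsilon)$ in $C^1$.

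*Periodicity.* The maps $P(\tau,\cdot)$ are uniformly locally invertible. Thus $P(\tau+\varepsilon,p)=P(\tau,q(\tau))$ for a unique holomorphic $q(\tau)=p+O(\varepsilon)$, and $q(0)=Tp$. Applying $T$ shows that $q$ is $\varepsilon$-periodic. Its $n$-th Fourier coefficient is $O(\varepsilon\eta^{|n|})$ for $n\neq0$, so $q'(0)=O(\eta)$. Differentiating at $\tau=0$ gives
$$DT(p)\,\Xi_0(p)=\Xi_0(Tp)+O(\eta).$$
The invariant $z^2+XY$ is also $\varepsilon$-periodic along $P(\cdot,p)$ and varies by $O(\varepsilon)$. Hence $\Xi_0$ is tangent to $\Sigma$ up to $O(\eta)$. The tangential part of $\mathrm{Re}\,\Xi_0$ is the required field. ∎

## Appendix B. A lower bound for the splitting

We prove Lemma 3. Near the pole of the kink, $T$ reduces to Lazutkin's semistandard map. Studying splitting through such a limit is Lazutkin's idea; see [20]. The use of a Borel transform, and of positivity to show that it is singular, goes back to [21, 22]; see also [23]. Since we need only the exponent, a maximum principle replaces the usual asymptotic matching.

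### B.1. The unstable curve in the complex domain

Put $\zeta=\varepsilon z$, $X=\varepsilon^{-1}(1+v)\sinh\gamma$ and $r=e^\zeta(1+v)$. On $z^2+XY=1$, the map $T$ becomes
$$\zeta'=\zeta\cosh2\gamma+\Big(\frac{\varepsilon^2-\zeta^2}{r}-r\sinh^2\gamma\Big)\cosh\gamma,\qquad 1+v'=e^{\zeta'}\frac{(r\cosh\gamma-\zeta)^2-\varepsilon^2}{r}.\tag{15}$$
This is holomorphic also at $\varepsilon=0$. The reflection $\zeta\mapsto-\zeta$ conjugates each of the three factors of $T$ to its inverse, and so conjugates $T$ to $T^{-1}$.

Let $\varrho=|\zeta|+\varepsilon$ be small and $|v|\le1/2$. Taylor expansion gives
$$\zeta'=\zeta+\mu^2-\zeta^2+O(\varrho^3+\varrho^2|v|),\qquad v'=(1+2\zeta)v+O(\varrho^3+\varrho^2|v|),\tag{16}$$
$$\partial_v\zeta'=O(\varrho^2),\qquad\partial_vv'=1+2\zeta+O(\varrho^2).\tag{17}$$
For the second formula in (16), note that at $v=0$ the last fraction in (15) has logarithm $-\zeta+\zeta^2-\mu^2+O(\varrho^3)=-\zeta'+O(\varrho^3)$.

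We use the coordinate $x=1/(\zeta-\mu)$ on
$$\mathcal D=\{x:\ |1+2\mu x|<3,\ \ \mathrm{Re}\,x<|\mathrm{Im}\,x|-R\}.$$

**Claim.** *For large $R$ and small $\varepsilon$, there is a holomorphic $V$ on $\mathcal D$, real on the real axis, with $|V|\le C|x|^{-2}$, whose graph $v=V$ is mapped into itself by $T^{-1}$.*

On $\mathcal D$ we have $|x|\ge R/\sqrt2$, $\mu|x|\le2$ and $\varrho=O(1/|x|)$. For $|v|\le1/|x|$, (16) gives
$$x'=(1+2\mu)x+1+O(|x|^{-1}),\qquad x'^2v'=\big(1+6\mu+4/x+O(|x|^{-2})\big)x^2v+O(|x|^{-1}).\tag{18}$$
Write $\alpha=\arg x$ and $y=\mu|x|$. Introduce the bounded weight $\chi(x)=K_1(\cos\alpha+|1+2\mu x|^2)$. Then
$$\chi(x')-\chi(x)=\frac{K_1Q}{|x|}+O(|x|^{-2}),\qquad Q=\sin^2\alpha+4y\,|1+2ye^{i\alpha}|^2 .$$
On the compact set $0\le y\le2$, $\pi/4\le|\alpha|\le\pi$, the function $Q$ vanishes only at $|\alpha|=\pi$, $y\in\{0,\frac12\}$. At these points $6y+4\cos\alpha\le-1$. We can therefore fix $K_1$ so that $6y+4\cos\alpha-K_1Q\le-\frac12$ throughout. For large $R$, (18) now yields
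$$|x'^2v'|e^{-\chi(x')}\le\Big(1-\frac1{4|x|}\Big)|x^2v|e^{-\chi(x)}+\frac{C_1}{|x|},\tag{19}$$
with $C_1$ independent of $R$.

Let $\mathcal V$ be the set of holomorphic $V$ on $\mathcal D$, real on the real axis, with $|V|\le4C_1e^\chi|x|^{-2}$. It is convex and compact for locally uniform convergence. For large $R$ its members satisfy $|V|\le1/|x|$.

For $x'\in\mathcal D$ and small $\varepsilon$, the point $(x'-1)/(1+2\mu)$ lies in $\mathcal D$ at distance at least $1/2$ from the boundary. By (18) and Rouché's theorem, exactly one point of the graph of $V\in\mathcal V$ is mapped to a point above $x'$. Its base is within $1/4$ of $(x'-1)/(1+2\mu)$, and depends holomorphically on $x'$ and continuously on $V$. The image is thus again a graph over $\mathcal D$, and it belongs to $\mathcal V$ by (19). The Schauder–Tychonoff theorem gives a fixed graph, proving the claim. Uniqueness of the preimage also shows that $T$ keeps a point on the graph whenever the base of its image is in $\mathcal D$.

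Regard $V$ as a function of $\zeta$. By reflection, the graph $v=V(-\zeta)$ is mapped into itself by $T$. Set
$$X^+(z)=\varepsilon^{-1}\big(1+V(-\varepsilon z)\big)\sinh\gamma .$$
This equals $\Gamma+O(\varepsilon^2)$ on a fixed complex neighbourhood of $I$, which proves the first assertion of Lemma 3.

### B.2. From the real axis to the pole

Let $D(\zeta)=V(\zeta)-V(-\zeta)$. Parametrize $\zeta=\mu\tanh\mu t$, put $d=A-|\mathrm{Im}\,t|$, and consider
$$\Omega=\{t:\ d\ge R_1,\ |\mathrm{Re}\,t|\le d/10\}.$$
In the upper half of $\Omega$, write $u=t-iA$, so that $x=(e^{2\mu u}-1)/2\mu$. On $\mathrm{Re}\,t=0$ we have $\mathrm{Re}\,x\le0$ and $2d/\pi\le|x|\le d$. Throughout, $|dx/du|=|1+2\mu x|$ lies in $[e^{-\pi/10},e^{\pi/10}]$. Hence for large $R_1$, the $x$-coordinates of both $\zeta$ and $-\zeta$ lie in $\mathcal D$, have size comparable to $d$, and are at distance at least $cd$ from the boundary.

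One step along the graph of $V$ gives
$$t'=t+1+O(1/d),\qquad D(\zeta')=\big(1+O(1/d)\big)D(\zeta).\tag{20}$$
The first formula follows from (18). For the second, compare the images of $(\zeta,V(\zeta))$ and $(\zeta,V(-\zeta))$ by (17), and use Cauchy's estimate $dV/d\zeta=O(1)$.

We shall prove that, for every $a>2\pi$ and all small $\varepsilon$,
$$\sup_{-A/10\le t\le A/10}|D|\ge e^{-aA}.\tag{21}$$
This implies the rest of Lemma 3. Indeed, $D$ is odd, so $D\le-e^{-aA}$ at some real point. By (20), $O(A)$ forward or backward steps move that point to $t\in(0,2]$ and change $D$ by a positive factor bounded above and below. At the resulting $z_0$ we have $\log(X^+(z_0)/X^+(-z_0))\ge ce^{-aA}$. Using a slightly smaller $a$ in (21) replaces $c$ by $10$.

Suppose that (21) fails for some $a>2\pi$ along a sequence $\varepsilon\to0$. On $\Omega$ define
$$\Lambda(t)=|D|\,e^{ad}\,\big(d^2+(\mathrm{Re}\,t)^2\big)^{-K_2/2}.$$
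In each half of $\Omega$ this is the modulus of a holomorphic function. Its maximum is therefore attained on the real segment or on $\partial\Omega$.

From a point of a slanted edge with $d\ge R_1+1$, take one step towards the imaginary axis. By (20), $|D|e^{ad}$ changes by a factor $1+O(1/d)$. The last factor of $\Lambda$ grows by at least $1+cK_2/d$. Choose $K_2$ and then $R_1$ large. The step stays in $\Omega$ and increases any nonzero value of $\Lambda$, so no positive maximum occurs at such a point.

On the real segment $\Lambda\le1$ by assumption, and $\Lambda\le C$ where $d\le R_1+1$. Thus $\Lambda\le C$ on all of $\Omega$.

By Montel's theorem, a subsequence of the graphs converges, in the coordinate $x$, to a function $V_0=O(x^{-2})$ on $\{\mathrm{Re}\,x<|\mathrm{Im}\,x|-R\}$. Its graph is backward invariant under (15) with $\varepsilon=0$, where $x=1/\zeta$. Passing to the limit at fixed $u$ gives
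$$|V_0(x)-V_0(-x)|\le C|x|^{K_2}e^{-a|\mathrm{Im}\,x|}\qquad\big(|\mathrm{Im}\,x|\ge R_1,\ |\mathrm{Re}\,x|\le|\mathrm{Im}\,x|/10\big).\tag{22}$$
It remains to show that (22) is impossible.

### B.3. The limiting difference equation

At $\varepsilon=0$, (15) reads
$$\zeta'=\zeta-\frac{\zeta^2e^{-\zeta}}{1+v},\qquad1+v'=e^{\zeta+\zeta'}(1+v)\frac{\zeta'^2}{\zeta^2}.\tag{23}$$
On the graph of $V_0$ this gives $x'=x+1+O(x^{-2})$. Let $g_0$ be the inverse of this base map. Then
$$\Theta(x)=\lim_{n\to\infty}\big(g_0^n(x)+n\big)=x+O(1/x)$$
conjugates the base map to translation by one. By Rouché's theorem, $\Theta$ has an inverse $x(u)=u+O(1/u)$ for large $|u|$ with $|\arg u|>\pi/3$. Thus $\zeta(u)=1/x(u)$ follows (23) under $u\mapsto u+1$.

On the reflected graph, the same role is played by $-\Theta(-x)$. Put
$$\phi(u)=-\Theta(-x(u))-u=O(1/u).$$
Since $\partial x'/\partial v=O(1)$, (22) gives $\phi(u+1)-\phi(u)=O(e^{-a'|\mathrm{Im}\,u|})$ for $|\mathrm{Re}\,u|\le2$, with some $a'>2\pi$.

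For $|\mathrm{Re}\,u|\le1$ and large $\mathrm{Im}\,u$, the residue theorem gives
$$\phi(u)=\oint\frac{\phi(t)\,dt}{e^{2\pi i(t-u)}-1},$$
taken around the half-strip $|\mathrm{Re}(t-u)|\le\frac12$, $\mathrm{Im}\,t\ge R_2$, with $R_2$ fixed and large. There is no contribution from infinity, because $\phi\to0$. The bottom contributes $O(e^{-2\pi\mathrm{Im}\,u})$. On the two sides the kernels agree and are bounded by $e^{2\pi\mathrm{Im}(t-u)}$. Since $a'>2\pi$, the sides together also contribute $O(e^{-2\pi\mathrm{Im}\,u})$.

The lower half-plane follows by conjugation. From $x(u)=-x(-u-\phi(u))$ we obtain
$$\zeta(u)+\zeta(-u)=O\big(|u|^{-2}e^{-2\pi|\mathrm{Im}\,u|}\big)\qquad(|\mathrm{Re}\,u|\le1).\tag{24}$$

Along an orbit of (23), the differences $\Delta_k=\zeta_k-\zeta_{k+1}$ satisfy $\Delta_{k+1}=e^{-2\zeta_{k+1}}\Delta_k$. Hence $\Delta_{k+1}\Delta_{k-1}=\Delta_k^2e^{2\Delta_k}$, which is the semistandard map. The function
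$$w(u)=\log\Big[u^2\big(\zeta(u-\tfrac12)-\zeta(u+\tfrac12)\big)\Big]=O(u^{-2})$$
therefore solves
$$w(u+1)-2w(u)+w(u-1)=2u^{-2}e^{w(u)}+2\log(1-u^{-2}).\tag{25}$$
By (24), $w(u)-w(-u)=O(e^{-2\pi|u|})$ on the imaginary axis.

### B.4. The Borel transform

Outside a large disc, consider the even function equal to $w(u)$ for $\mathrm{Re}\,u<0$ and to $w(-u)$ for $\mathrm{Re}\,u>0$. Cauchy's formula represents it by an integral over a circle and by integrals of its jump along two imaginary rays. Expanding the Cauchy kernel for real $u\to\pm\infty$ gives an asymptotic series $\sum_{n\ge1}w_nu^{-2n}$. The bound on the jump implies
$$|w_n|\le C\,(2n-1)!\,(2\pi)^{-2n}.$$
Consequently
$$\hat w(y)=\sum_{n\ge1}(-1)^nw_n\frac{y^{2n-1}}{(2n-1)!}$$
is analytic for $|y|<2\pi$, and
$$|\hat w(y)|\le\frac{C}{2\pi-y}\qquad(0<y<2\pi).\tag{26}$$

The series solves (25) formally and has real coefficients. The transform $w\mapsto\hat w$ turns products into convolutions on $[0,y]$. It turns the second difference into multiplication by $-4\sin^2(y/2)$. Thus
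$$2\sin^2\frac y2\;\hat w(y)=y-\frac4y\sin^2\frac y2+\int_0^y(y-y')\sum_{j\ge1}\frac{\hat w^{*j}(y')}{j!}\,dy'.\tag{27}$$
The sum converges locally uniformly, so (27) holds for $0<y<2\pi$.

Comparing cubic terms gives $\hat w(y)=y/4+O(y^3)$. The function $y-(4/y)\sin^2(y/2)$ is positive for $y>0$. At a first zero of $\hat w$ in $(0,2\pi)$, the left side of (27) would vanish while the right side is positive. Hence $\hat w>0$ on $(0,2\pi)$, and (27) gives
$$\hat w(y)\ge\frac{y-(4/y)\sin^2(y/2)}{2\sin^2(y/2)}\sim\frac{4\pi}{(2\pi-y)^2}\qquad(y\uparrow2\pi).$$
This contradicts (26). Therefore (21) holds, and Lemma 3 is proved. ∎
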